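# Minimax Regret of Test Martingales for Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much evidence a test martingale for the $k$-sample problem must lose by not knowing the alternative. Suppose there are $k$ groups, $d$ possible outcomes and $m$ blocks of one observation per group. Over all test martingales and all alternatives, the minimax regret in expected log-evidence is $\frac D2\log(m/\log m)+O(1)$, where $D=\max(k,d)(\min(k,d)-1)$. For $d\le k$ we also find the constant. In the $2\times2$ case the regret is $\log m-\log\log m-1+o(1)$. Not knowing $m$ in advance costs a further $\log\log\log m$. The parameter of the best symmetric beta prior, which simulations had suggested converges to about $0.18$, in fact tends to zero like $1/\log\log m$.

## 1 Introduction

We study sequential tests of whether several data streams have the same distribution. Turner, Ly and Grünwald (2021) gave a generic E-variable for one block of such data. In contingency tables it is growth-rate optimal (GRO) when the alternative is known. When it is not, they estimate the alternative from earlier blocks using a beta$(\gamma,\gamma)$ prior. The expected log-evidence lost in this way is the *regret*. They choose $\gamma$ by minimizing the worst-case regret numerically, and report that the minimizer converges to about $0.18$.

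We ask what happens if the minimum is taken over *all* test martingales. How small can the worst-case regret be, which martingale attains it, and how close do beta priors come?

The classical degrees of freedom suggest the answer $\frac12\log m+O(1)$ for a $2\times2$ table. We show that the leading term is twice as large and is followed by a negative iterated logarithm. Both effects come from alternatives under which the groups are almost perfectly separated.

**Related Work** The worst-case regret criterion, called REGROW, is due to Grünwald, de Heide and Koolen (2024). Giuffrida, Garlaschelli and Grünwald (2025) analyze it for fixed-sample E-variables, on compact subsets of the interior of the parameter space.

At a fixed interior alternative, the logarithmic regret of the martingale of Turner et al. is known (Hao and Grünwald, 2024; Wang et al., 2026, Section 3). It reflects a property of misspecified plug-in codes found by Grünwald and de Rooij (2005). For two groups, Ramdas (2026, Theorem 4.1) gives the uniform upper bound $d\log(1+2m/d)$. These results concern particular martingales. We know of no earlier determination of the minimax regret over all test martingales. Corenflos (2026) finds an iterated-logarithm price of anytime validity for a known alternative, a price which is zero in our setting.

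For a simple null, the problem reduces to minimax redundancy in coding (Krichevsky and Trofimov, 1981; Clarke and Barron, 1994; Xie and Barron, 1997). From that literature we take the mutual-information lower bound, and the device of mixing in a prior that favors the boundary (Xie and Barron, 1997, 2000).

**Contents** After the definitions below, Section 2 gives the minimax regret. Section 3 treats an unknown number of blocks, and Section 4 treats beta and Dirichlet priors. The appendix contains the proofs.

### 1.1 E-Variables, Test Martingales and Regret

Fix $k,d\ge2$. Block $j$ is a vector $Y_{(j)}\in\{1,\dots,d\}^k$. All observations are independent, and group $g$ has outcome $y$ with probability $\theta_{gy}$. A subscript $+$ denotes a sum over groups, and $\bar\theta_y=\theta_{+y}/k$. The null hypothesis says that the rows $\theta_g$ are equal.

An *E-variable* is a nonnegative statistic with expectation at most 1 under every null distribution. A *test martingale* is a product $S^{(m)}=\prod_{j\le m}S_{(j)}$ in which each $S_{(j)}$ is an E-variable for block $j$ given the earlier blocks. Equivalently, it is a nonnegative supermartingale under every null distribution, starting at 1. Mixtures of test martingales are test martingales.

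For a nonnegative $k\times d$ matrix $A$, put
$$s(y_1,\dots,y_k;A)=\prod_{g=1}^k\frac{kA_{gy_g}}{A_{+y_g}},\tag{1.1}$$
where a factor $0/0$ is read as 1. Under the null the factors are independent and their expectations sum to $k$. So (1.1) is an E-variable, by the AM–GM inequality.

For $A=\theta$ this is the generic E-variable. By Theorem 1 of Turner et al., it maximizes $\mathbf E_\theta\log S$ over E-variables, with value $G(\theta)=\sum_g\mathrm{KL}(\theta_g\|\bar\theta)$. We define
$$R_m(\theta;S)=mG(\theta)-\mathbf E_\theta\log S^{(m)},\qquad R_m(S)=\sup_\theta R_m(\theta;S),\qquad R_m^*=\inf_SR_m(S).$$
The infimum runs over all test martingales, which may depend on $m$.

Let $N^j_{gy}$ be the cell counts after $j$ blocks. A *plug-in martingale* uses (1.1) in block $j+1$ with
$$A^j_{gy}=\frac{N^j_{gy}+a_{gy}}{j+b_{gy}}.\tag{1.2}$$
We write $S_\gamma$ for the choice $a_{gy}=\gamma$, $b_{gy}=d\gamma$. This is the martingale of Turner et al. with independent symmetric Dirichlet priors, which are beta priors when $d=2$.

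## 2 The Minimax Regret

Throughout,
$$D=\max(k,d)\,\bigl(\min(k,d)-1\bigr).$$

For $d\le k$, let $V$ be the set of surjections $v:\{1,\dots,k\}\to\{1,\dots,d\}$. We identify $v$ with the block $(v(1),\dots,v(k))$, and also with the 0–1 matrix under which that block is certain. This matrix has $D$ *empty cells* $c=(g,y)$, those with $y\ne v(g)$. Put
$$\beta_c=\frac12\Bigl(\frac1{v_{+y}}+\frac1{v_{+v(g)}}\Bigr),\qquad w_v=e^{G(v)}\prod_c\beta_c^{-1/2},\qquad Z=\max_\xi\sum_{v\in V}w_v\prod_g\xi_{v(g)},\tag{2.1}$$
where $\xi$ ranges over probability vectors on $\{1,\dots,d\}$.

**Theorem 1.** *For all $k,d\ge2$,*
$$R_m^*=\frac D2\log\frac m{\log m}+O(1).$$
*If $d\le k$, and in particular for all $k\times2$ tables,*
$$R_m^*=\frac D2\log\frac m{2e\log m}+\log Z+o(1).$$

**Example 1.** If $k=d$, then $\beta_c=1$, $w_v=k^k$ and $Z=k!$. For two proportions this gives
$$R^*_m=\log m-\log\log m-1+o(1).$$

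**Where the Iterated Logarithm Comes From** Let
$$\phi^2(\theta)=\sum_{g,y}\frac{\theta_{gy}^2}{\theta_{+y}}-1$$
be Pearson's mean-square contingency, with zero columns contributing nothing. At an interior point, the plug-in regret grows like $\frac12[(k-1)(d-1)+\phi^2]\log m$. The largest value of $\phi^2$ is $\min(k,d)-1$, which accounts for $D$.

That value is reached only on the boundary. Informally, alternatives within distance $\varepsilon$ of such a boundary point cost $\frac D2\log(m\varepsilon)$ to learn, less a term of order $\varepsilon\log m$ because $\phi^2$ falls short of its maximum. The net cost is largest when $\varepsilon$ is of order $1/\log m$.

**The Optimal Martingale** For $d\le k$, the construction mixes one plug-in martingale for each $v\in V$. The empty cells of $v$ get $a_c=1/2$ and $b_c\approx\beta_c\log m$, as if they had already stayed empty for that many blocks. The first block is used to choose among the $v$. Mixing the martingales achieves something that mixing their priors cannot.

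**Proposition 1.** *Let $k=d=2$. Every test martingale whose first factor has the form (1.1) satisfies $R_m(S)\ge R^*_m+\log2-o(1)$. This includes the martingale of Turner et al. with any prior, even one that depends on $m$.*

## 3 An Unknown Number of Blocks

Under optional stopping one wants a single martingale that does well for all $m$. For a simple null, Jeffreys' prior is within a constant of minimax at every $m$. No martingale has this property here, because the least favorable alternatives move with $m$. The achievable excess regrets are characterized by a Kraft-type condition.

**Theorem 2.** *Let $k,d\ge2$, let $m_i=2^{2^i}$ and let $\lambda_1,\lambda_2,\ldots\ge0$. There exist a test martingale $S$ and a constant $C$ with*
$$R_m(S)\le R^*_m+\lambda_i+C\qquad\text{for all $i$ and all }m_i\le m<m_{i+1}$$
*if and only if $\sum_ie^{-\lambda_i}<\infty$. Consequently,*
$$\min_S\ \limsup_{m\to\infty}\frac{R_m(S)-R^*_m}{\log\log\log m}=1.$$

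## 4 Beta and Dirichlet Priors

**Theorem 3.** *Let $d\le k$.*

1. *For fixed $0<\gamma\le1/2$, we have $R_m(S_\gamma)=R^*_m+D\gamma\log\log m+O(1)$.*
2. *If $\gamma_m$ minimizes $R_m(S_\gamma)$ over $\gamma>0$, exactly or up to $o(1)$, then*
$$\gamma_m\log\log m\to1\qquad\text{and}\qquad R_m(S_{\gamma_m})=R^*_m+D\log\log\log m+O(1).$$

So the optimal parameter has no positive limit, and for two proportions the default $\gamma=0.18$ exceeds the minimax regret by $0.36\log\log m+O(1)$. Since $D\ge2$, even the symmetric prior tuned to $m$ is eventually worse than the martingale of Theorem 2, which does not know $m$.

These terms grow very slowly. The theorem does not contradict values computed at moderate $m$, and $1/\log\log m$ should not be read as a tuning rule for such $m$.

## 5 Conclusion

We have found the minimax regret of test martingales up to $O(1)$ for tables of every shape, and up to $o(1)$ when $d\le k$. The worst case is governed by almost perfectly separated groups. Practitioners who expect moderate effects therefore have reason to restrict the alternatives before applying REGROW.

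We have not determined the constant for $d>k$, nor treated blocks with several observations per group. Our lower bounds apply to test martingales in the filtration of the blocks, and not to general E-processes.

## Appendix: Proofs

Write $L=\log m$, $M=L^K$ and $J=\lceil M^{12}\rceil$, where $K\ge1$ is a constant chosen below. Call $\theta$ *regular* if all its entries are at least $1/M$. Put
$$\rho(\theta)=\min(k,d)-1-\phi^2(\theta),\qquad \Delta(p,q)=p\log\frac pq-p+q\ge0.$$
Error terms are uniform in $\theta$ and $S$, and auxiliary constants are fixed before $m\to\infty$.

### A.1 Regret of Plug-in Martingales

Consider (1.2) with $0<a_{gy}\le1$ and $0<b_{gy}\le M$. Block $j+1$ contributes to the regret the amount
$$r_j=\sum_{g,y}\mathbf E\,\Delta(\theta_{gy},A^j_{gy})-H_j,\qquad\text{where } H_j=\sum_y\mathbf E\,\Delta(\theta_{+y},A^j_{+y})\ge0.\tag{A.1}$$
By the GRO property, $r_j\ge0$. With $\psi=\Gamma'/\Gamma$, define
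$$u(x;a,b)=(\tfrac12-a)\log x+\log\Gamma(a)-a\psi(b)+x\,[b\psi(b)-\log\Gamma(b)].$$

**Lemma 1.** *For regular $\theta$, up to errors $O(L^{-1/2}\log(2/a_{\min}))$,*
$$\sum_{j=J}^{m-1}r_j=\frac{D-\rho}2\log\frac mJ,\tag{A.2}$$
*and, if $d\le k$,*
$$R_m(\theta;S)=\frac D2\log\frac m{2\pi e}+\sum_{g,y}u(\theta_{gy};a_{gy},b_{gy})-\frac\rho2\log\frac mJ-\sum_{j<J}H_j.\tag{A.3}$$

*Proof.* Let $(p,q)$ be $(\theta_{gy},A^j_{gy})$ or $(\theta_{+y},A^j_{+y})$, with $j\ge1$. Let $\sigma^2$ be the variance of the corresponding count in one block. Then $q$ is within $kM/j$ of the average count per block. Hence
$$\mathbf E(q-p)^2=\sigma^2/j+O(M^2j^{-3/2}),\qquad \mathbf E|q-p|^3=O(M^3j^{-3/2}).$$
For an absolute constant $C$,
$$\Bigl|\Delta(p,q)-\frac{(q-p)^2}{2p}\Bigr|\le C\,\frac{|q-p|^3}{p^2}\Bigl(1+\log^+\frac pq\Bigr).$$
Since $p\ge1/M$ and $q\ge a_{\min}/(j+M)$, we get
$$\mathbf E\,\Delta(p,q)=\frac{\sigma^2}{2pj}+O\bigl(M^5j^{-3/2}\log(2Mj/a_{\min})\bigr).$$
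Summed over $j\ge J$, these errors are within the stated bound. The ratios $\sigma^2/p$ sum to $k(d-1)$ over cells and to $d-1-\phi^2$ over columns. This proves (A.2). For $d\le k$ it also shows that $\sum_{j=J}^{m-1}H_j=\frac\rho2\log(m/J)$, up to the same error.

Now take one cell, with probability $x$ and count $N^j$. Since $N^{j+1}-N^j$ is Bernoulli$(x)$ and independent of $N^j$,
$$\sum_{j<m}x\,\mathbf E\log(N^j+a)=\mathbf E\log\frac{\Gamma(N^m+a)}{\Gamma(a)}.$$
Therefore
$$\sum_{j<m}\mathbf E\,\Delta(x,A^j)=mx\log x-\mathbf E\log\frac{\Gamma(N^m+a)}{\Gamma(a)}+x\log\frac{\Gamma(m+b)}{\Gamma(b)}+(a-bx)\,[\psi(m+b)-\psi(b)].$$
Put $\mu=mx\ge m/M$. We use Stirling's formula, Taylor expansion around $\mu$, and the bound $P(N^m\le\mu/2)\le e^{-\mu/8}$. They give
$$\mathbf E\log\Gamma(N^m+a)=\mu\log\mu-\mu+\frac{1-x}2+(a-\tfrac12)\log\mu+\tfrac12\log2\pi+O\bigl(\mu^{-1/2}\log(2/a)\bigr).$$
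Also,
$$\log\Gamma(m+b)=mL-m+(b-\tfrac12)L+\tfrac12\log2\pi+O(M^2/m),\qquad \psi(m+b)=L+O(M/m).$$
Substituting, the cell contributes $\frac{1-x}2\log\frac m{2\pi e}+u(x;a,b)$, within the stated error. Summing over cells gives (A.3), because $k(d-1)=D$ when $d\le k$. ∎

The next lemma covers irregular $\theta$. Let $\mathrm B_r(\gamma)=\Gamma(\gamma)^r/\Gamma(r\gamma)$, which equals $r\gamma^{1-r}e^{O(\gamma)}$ for $\gamma\le1$.

**Lemma 2.** *Uniformly over all $\theta$ and $0<\gamma\le1/2$,*
$$R_m(\theta;S_\gamma)\le\frac D2L+(\tfrac12-\gamma)\log\Bigl(\theta_{\min}+\frac1m\Bigr)+D\log\frac1\gamma+O(1).$$

*Proof.* Let $p_\gamma$ be the Dirichlet$(\gamma)$ mixture probability of a sequence with counts $n_1,\dots,n_r$ and length $n$. Let $\hat p$ be its maximized i.i.d. likelihood. By Stirling's formula,
$$\log\frac{\hat p}{p_\gamma}\le\frac{r-1}2\log(n+1)+(\tfrac12-\gamma)\sum_i\log\frac{n_i+1}{n+1}+\log\mathrm B_r(\gamma)+O(1).\tag{A.4}$$
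For $\gamma=1/2$ this is an equality up to $O(1)$.

If $d\le k$, drop the $H_j$ in (A.1). What remains is the sum of the redundancies of $p_\gamma$ on the $k$ rows.

If $d>k$, apply $p_\gamma$ to the sequence of group labels in each column instead. Within a block each label occurs once, so updating the counts during the block would change only the denominators in (1.1), and would increase them. (This comparison is in the proof of Theorem 4.1 of Ramdas, 2026.) Hence, block by block, the regret is at most the increment of the summed column redundancies.

In both cases there are $\max(k,d)$ rows or columns, each with $r=\min(k,d)$ cells and $n\le km$. Apply (A.4) to each. Of the nonpositive terms in its sum, keep only the one belonging to the least likely cell of the table. Then use $\mathbf E\log(n_i+1)\le\log(m\theta_{\min}+1)$. ∎

**Neighborhoods of $V$** Let $d\le k$. For $v\in V$ and small $x\in[0,\infty)^D$, let $\theta^x$ be obtained from $v$ by moving mass $x_c$ from $(g,v(g))$ to each empty cell $c=(g,y)$.

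The function $\rho$ is continuous and nonnegative. It vanishes exactly on $V$, since $\sum_g\theta_{gy}^2/\theta_{+y}\le1$, with equality only for a nonzero 0–1 column. Near $v$,
$$\rho(\theta^x)=\sum_{g,y}\frac{\theta^x_{gy}(1-\theta^x_{gy})}{\theta^x_{+y}}=2\sum_c\beta_cx_c+O(|x|^2).$$
Given $\eta>0$, take $\delta$ small and put $U_v=\{\theta^x:x\in[0,\delta]^D\}$. Then for large $m$,
$$\frac\rho2\log\frac mJ\ge(1-\eta)L\sum_c\beta_cx_c\qquad\text{on }U_v,\tag{A.5}$$
and $\rho$ is bounded away from zero outside $\bigcup_vU_v$.

For $S_\gamma$ with $\gamma\le1$, the sum of the $u$-terms in (A.3) is
$$D\log\frac1\gamma+k\log d+(\tfrac12-\gamma)\sum_{g,y}\log\theta_{gy}+O(\gamma).\tag{A.6}$$
Fix $\gamma_0<1/2$ and take $K$ with $(\frac12-\gamma_0)K>D/2$. Lemma 2, (A.3) and (A.6) then show that
$$R_m(\theta;S_\gamma)-\frac D2\log\frac mL-D\log\frac1\gamma\to-\infty,\tag{A.7}$$
uniformly over $1/L\le\gamma\le\gamma_0$ and over $\theta$ that are irregular or outside $\bigcup_vU_v$. For irregular $\theta$, (A.7) uses only Lemma 2, so it also holds when $d>k$.

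### A.2 A Lower Bound for All Test Martingales

If $d\le k$, a *base point* is an element of $V$. If $d>k$, it is a parameter $v$ whose rows have disjoint supports covering all outcomes, and we let $v(g)$ be a fixed outcome in the support of row $g$. In both cases there are $D$ empty cells, and $\theta^x$ and $\beta_c$ are defined as before. Write $h$ for differential entropy and $h_2$ for binary entropy.

**Lemma 3.** *Fix a base point $v$ and $\eta>0$. There is a law $\Pi$ for the sequence of blocks, under which the first block is uniform and every test martingale is a supermartingale, with the following property.*

*Let $z$ have a fixed bounded density with compact support in $(0,\infty)^D$. Let $P$ be the marginal law of $m$ blocks drawn from $\theta^x$, where $x_c=z_c^2/L$. Then for every test martingale $S$ and every event $F$ determined by these blocks,*
$$\begin{aligned}R_m(S)\ge{}&\frac D2\log\frac{2m}{\pi eL}+h(z)-(1+\eta)\sum_c\beta_c\mathbf Ez_c^2-k\,\mathrm{KL}(\bar v\|\mathrm{unif})\\&-P(F)\log\mathbf E_\Pi[S^{(m)}1_F]-h_2(P(F))-o(1).\end{aligned}$$

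*Proof.* The quadratic form $Q(x)=\sum_y(\theta^x_{+y}-v_{+y})^2/(2v_{+y})$ has diagonal coefficients $\beta_c$. Choose $\delta$ so small that
$$k\,\mathrm{KL}(\bar\theta^x\|\bar\theta^{x'})\le(1+\eta)\,Q(x-x')\qquad\text{for }x,x'\in[0,\delta]^D.$$
Let $\hat x^j_c=N^j_c/j$. For $j\ge1$, put $\xi_j=\bar\theta^{\hat x^j}$ if $\hat x^j\in[0,\delta]^D$, and $\xi_j=\bar v$ otherwise. Let $\xi_0$ be uniform.

Under $\Pi$, let block $j+1$ be i.i.d. $\xi_j$ given the past. Each of these conditional laws is in the null. So $S$ is a $\Pi$-supermartingale, and $q=S^{(m)}\Pi$ has total mass at most 1. From the definition of regret,
$$R_m(\theta;S)=\mathrm{KL}(P_\theta\|q)-\sum_{j<m}k\,\mathbf E_\theta\mathrm{KL}(\bar\theta\|\xi_j),\tag{A.8}$$
where $P_\theta$ is the law of $m$ blocks.

Take $\theta=\theta^x$ with $|x|=O(1/L)$. The covariance matrix of $\hat x^j$ is at most $\mathrm{diag}(x)/j$ in the semidefinite order. Hence $\mathbf EQ(\hat x^j-x)\le\sum_c\beta_cx_c/j$. By Chebyshev's inequality, $\hat x^j\notin[0,\delta]^D$ has probability $O(1/(Lj))$, and in that case the divergence is $O(L^{-2})$. So the sum in (A.8) is at most
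$$k\,\mathrm{KL}(\bar v\|\mathrm{unif})+(1+\eta)\sum_c\beta_cz_c^2+o(1).$$

The average over $z$ of the first term in (A.8) is $I(z;Y_{(1)},\dots,Y_{(m)})+\mathrm{KL}(P\|q)$. Estimate $z_c$ by $\hat z_c=(L\hat x_c^m)^{1/2}$. The inequality $(\sqrt t-1)^2\le(t-1)^2/4+|t-1|^3$ gives $\mathbf E(\hat z_c-z_c)^2\le(1+o(1))L/(4m)$. By the Gaussian maximum-entropy bound,
$$I(z;Y_{(1)},\dots,Y_{(m)})\ge h(z)+\frac D2\log\frac{2m}{\pi eL}-o(1).$$
Finally, the log-sum inequality gives $\mathrm{KL}(P\|q)\ge-P(F)\log q(F)-h_2(P(F))$. ∎

### A.3 Proof of Theorem 1 and Proposition 1

*Part 1: lower bounds.* Taking $F$ to be the whole space in Lemma 3 gives $R^*_m\ge\frac D2\log(m/L)-O(1)$ for all $k,d$.

Now let $d\le k$, and suppose $S_{(1)}(v)\le s_0$ for some $v\in V$ and a fixed $s_0>0$. Take $F=\{Y_{(1)}=v\}$. Then
$$P(F)\to1,\qquad \mathbf E_\Pi[S^{(m)}1_F]\le d^{-k}s_0,\qquad k\,\mathrm{KL}(\bar v\|\mathrm{unif})=k\log d-G(v).$$
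Let $z$ have density proportional to $\exp(-\sum_c\beta_cz_c^2)$ on $[\eta,1/\eta]^D$. As $\eta\to0$,
$$h(z)-(1+\eta)\sum_c\beta_c\mathbf Ez_c^2\to\sum_c\frac12\log\frac\pi{4\beta_c}.$$
Letting first $m\to\infty$ and then $\eta\to0$, we obtain
$$R_m(S)\ge\frac D2\log\frac m{2eL}+\log\frac{w_v}{s_0}-o(1).\tag{A.9}$$
Since $S_{(1)}$ has expectation at most 1 under the maximizing $\xi$ in (2.1), some $v$ satisfies $S_{(1)}(v)\le w_v/Z$. This gives the lower bound with constant $\log Z$.

For Proposition 1, note that
$$s(1,2;A)\,s(2,1;A)=\prod_y\frac{4A_{1y}A_{2y}}{A_{+y}^2}\le1.$$
So (A.9) applies to one of the two $v$ with $s_0=1$. Here $w_v=4$, whereas $Z=2$.

*Part 2: upper bound for $d\le k$.* Fix $0<\eta\le1/4$ and let $t>0$. For $v\in V$, let $S_v$ be the plug-in martingale with $(a,b)=(\frac12,\beta_ct)$ in each empty cell $c$ and $(a,b)=(1,1)$ elsewhere. Define
$$e_v(\vec y)=(1-2\eta)\frac{w_v}Z1\{\vec y=v\}+\frac\eta{|V|},\qquad T_t^{(m)}=\eta\,S_{1/4}^{(m)}+\sum_{v\in V}e_v(Y_{(1)})\prod_{j=2}^mS_{v,(j)}.$$
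By (2.1), $\sum_ve_v$ has null expectation at most $1-\eta$. Hence $T_t$ is a test martingale.

Suppose $L/8\le t\le(1-2\eta)L$, and let $\theta=\theta^x\in U_v$ be regular. As $b\to\infty$, we have $\psi(b)=\log b+o(1)$ and $b\psi(b)-\log\Gamma(b)=b+O(\log b)$. Also $u(p;1,1)=O(1-p)$ near $p=1$. So the $u$-terms of $S_v$ sum to
$$\sum_c\Bigl(\frac12\log\frac\pi{\beta_ct}+\beta_ctx_c\Bigr)+O(|x|\log L)+o(1).$$
By (A.5), the terms of (A.3) that involve $x$ have a nonpositive total for large $m$. Thus
$$R_m(\theta;S_v)\le\frac D2\log\frac m{2et}-\frac12\sum_c\log\beta_c+o(1).$$
Since $r_0\ge0$, the same bound holds for blocks $2,\dots,m$ alone. For the first block, continuity at $v$ gives, once $\delta$ is small enough,
$$G(\theta)-\mathbf E_\theta\log e_v\le\log Z+\frac12\sum_c\log\beta_c+O(\eta).$$
Adding the two bounds,
$$R_m(\theta;T_t)\le\frac D2\log\frac m{2et}+\log Z+O(\eta)+o(1).\tag{A.10}$$
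For all other $\theta$, (A.10) follows from $T_t\ge\eta S_{1/4}$ and (A.7). Taking $t=(1-2\eta)L$ and then $\eta\to0$ completes this case.

*Part 3: upper bound for $d>k$.* The martingale $S_{1/2}$ uses the normalized columns
$$p^j_{gy}=\frac{N^j_{gy}+1/2}{N^j_{+y}+k/2}.$$
Take an integer $t\ge1$ and a map $f$ from outcomes to groups. Let $S_f$ use the same columns, except when $j<t$. For those $j$, multiply each entry with $g\ne f(y)$ by $\omega_j=(j+1)/(2t)$, and give the remaining mass to $f(y)$.

Let $\theta$ be regular, let $t\le L$, and choose $f(y)$ to maximize $\theta_{gy}$ over $g$. Then
$$\sum_y\sum_{g\ne f(y)}\theta_{gy}\le\rho.$$
We will use that a sum $N$ of independent Bernoulli variables satisfies
$$\mathbf E\frac1{N+1}=\int_0^1\mathbf E\,\tau^N\,d\tau\le\min\Bigl(1,\frac1{\mathbf EN}\Bigr).\tag{A.11}$$

First consider $j<t$. From (A.11) we get
$$\mathbf E\log\frac{\theta_{gy}}{\theta_{+y}p^j_{gy}}\le\log(k+2),\qquad \theta_{+y}\mathbf E\,p^j_{gy}\le\theta_{gy}+\frac{k+1}{j+1}.$$
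For the first bound, apply Jensen's inequality to the numerator and denominator of $p^j_{gy}$ separately. For the second, condition on each of the $j$ summands of $N^j_{gy}$ to see that $\mathbf E[N^j_{gy}/(N^j_{+y}+1)]\le j\theta_{gy}\,\mathbf E[1/(N^j_{+y}+1)]$.

Since $-\log(1-a)\le2a$ for $0\le a\le1/2$, the regret in block $j+1$ is at most
$$\sum_y\sum_{g\ne f(y)}\Bigl[\theta_{gy}\log\frac{k+2}{\omega_j}+2\omega_j\Bigl(\theta_{gy}+\frac{k+1}{j+1}\Bigr)\Bigr].$$
The sum over $j<t$ is at most $C_1(1+t\rho)$, where $C_1\ge1$ depends only on $k$ and $d$.

Next consider $t\le j<J$. By the proof of Lemma 2, the regret in these blocks is at most the increase of the column redundancies between times $t$ and $J$. At any time $j$, the maximized column log-likelihood exceeds the true one by at most $\sum_gj\,\mathrm{KL}(N^j_g/j\,\|\,\theta_g)$. This has expectation at most $k(d-1)$, by the chi-squared bound on KL. So (A.4) with $\gamma=1/2$, Jensen's inequality and (A.11) show that the summed redundancy at time $j$ is
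$$\frac{k-1}2\sum_y\log(1+j\theta_{+y})+O(1).$$
Its increase is at most $\frac D2\log(J/t)+O(1)$.

For $j\ge J$ we use (A.2). Altogether,
$$R_m(\theta;S_f)\le\frac D2\log\frac mt+\rho\Bigl(C_1t-\frac12\log\frac mJ\Bigr)+O(1).$$
The middle term is nonpositive if $t\le L/(4C_1)$ and $m$ is large. Let $T_t$ be the uniform mixture of $S_{1/4}$ and the $k^d$ martingales $S_f$. The component $S_{1/4}$ handles irregular $\theta$, by (A.7). Taking $t=\lfloor L/(4C_1)\rfloor$ completes the proof. ∎

### A.4 Proof of Theorem 2

*Sufficiency.* Parts 2 and 3 above provide a constant $\kappa>0$ and martingales $T_t$, not depending on $m$, such that
$$R_m(T_t)\le R^*_m+O(1)\qquad\text{for integers }\kappa L/4\le t\le\kappa L.$$
(In Part 2, take $\eta=1/4$ and $\kappa=1/2$.) For large $i$, the choice $t_i=\lfloor\kappa\log m_i\rfloor$ serves all $m_i\le m<m_{i+1}$. Mix these $T_{t_i}$ with weights proportional to $e^{-\lambda_i}$. The mixture is strictly positive, so the finitely many remaining $m$ affect only the constant.

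*Necessity.* Fix a base point, an empty cell $c$, and the law $\Pi$ of Lemma 3 with $\eta=1$. Let $L_i=\log m_i=2^i\log2$. Let $F_i$ be the event that $i$ is the first index with
$$N_c^{m_i}/m_i\ge0.8/L_i.$$
The $F_i$ are disjoint, and $F_i$ is determined at time $m_i$. By optional stopping, the numbers $q_i=\mathbf E_\Pi[S^{(m_i)}1_{F_i}]$ sum to at most 1.

For large $i$, apply Lemma 3 at $m=m_i$, with $z$ uniform on $[1,1.1]^D$. Then $x_c\ge1/L_i$, while $x_c\le0.605/L_l$ for every $l<i$. By Chebyshev's inequality,
$$\delta_i:=1-P(F_i)=O\Bigl(\sum_{l\le i}\frac{L_l^2}{L_im_l}\Bigr)=O(2^{-i}).$$
Lemma 3 and Theorem 1 give $\lambda_i\ge-(1-\delta_i)\log q_i-O(1)$. By the weighted AM–GM inequality,
$$e^{-\lambda_i}=O(q_i^{1-\delta_i})=O(q_i+\delta_i),$$
which is summable.

Finally, $\log\log\log m=\log i+O(1)$ for $m_i\le m<m_{i+1}$. The choice $\lambda_i=\log i$ is not achievable, while $\lambda_i=\log i+2\log\log(i+2)$ is. This proves the last claim. ∎

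### A.5 Proof of Theorem 3

Put
$$\Phi_m(\gamma)=\frac D2\log\frac mL+D\gamma\log L+D\log\frac1\gamma,$$
$$C_v=G(v)-\frac D2\log(2\pi e)-\frac12\sum_c\log(2e\beta_c),\qquad C^*=\max_{v\in V}C_v.$$
For $S_\gamma$ we have $H_0=k\,\mathrm{KL}(\bar\theta\|\mathrm{unif})$. This is smooth near $v$, where it equals $k\log d-G(v)$.

*Lower bound.* Let $\gamma\le1$ and take $\theta=\theta^x$ with $x_c=1/(2\beta_cL)$. The column sums are bounded away from zero, and for $j\ge1$,
$$\mathbf E(A^j_{+y}-\theta_{+y})^2=O\Bigl(\frac1{Lj}+\frac{\gamma^2}{j^2}\Bigr).$$
We also have $\Delta(p,q)\le C(q-p)^2p^{-1}(1+\log^+(p/q))$ and $A^j_{+y}\ge\gamma/(j+d)$. Together these give
$$\sum_{1\le j<J}H_j=O\bigl(\gamma+L^{-1/2}\log(2/\gamma)\bigr).$$
The point $\theta^x$ is regular for large $m$, because $K>1$. Substituting into (A.3) and (A.6),
$$R_m(S_\gamma)\ge\Phi_m(\gamma)+C^*-O\bigl(\gamma+L^{-1/2}\log(2/\gamma)\bigr)\qquad(0<\gamma\le1).\tag{A.12}$$

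For $\gamma\ge1$, take $\theta=v$. Then
$$r_j=\sum_yv_{+y}\log\Bigl(1+\frac{(k-v_{+y})\gamma}{v_{+y}(j+\gamma)}\Bigr).$$
This is nondecreasing in $\gamma$, and equals $D/j+O(j^{-2})$ at $\gamma=1$. Hence
$$R_m(S_\gamma)\ge DL-O(1)\qquad(\gamma\ge1).\tag{A.13}$$

*Upper bound.* Let $1/L\le\gamma\le\gamma_0<1/2$. By (A.7), it suffices to consider regular $\theta^x\in U_v$. In (A.3), drop the $H_j$ with $j\ge1$. Take $\delta$ so small that $H_0\ge k\log d-G(v)-\eta$ on $U_v$. Now apply (A.5) and (A.6), together with
$$(\tfrac12-\gamma)\log x_c-(1-\eta)\beta_cLx_c\le(\tfrac12-\gamma)\log\frac{1/2-\gamma}{e(1-\eta)\beta_cL}.$$
This bounds the regret by $\Phi_m(\gamma)+C_v+O(\gamma+\eta)+o(1)$. Since $\eta$ is arbitrary, combining with (A.12) gives
$$R_m(S_\gamma)=\Phi_m(\gamma)+C^*+O(\gamma)+o(1),\qquad\text{uniformly for }1/L\le\gamma\le\gamma_0.\tag{A.14}$$

For $\gamma<1/2$, Part 1 of the theorem follows from (A.14) and Theorem 1. For $\gamma=1/2$, use (A.12) and Lemma 2 in place of (A.14).

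For Part 2, write $\gamma=\tau/\log L$, so that
$$\Phi_m(\gamma)=\frac D2\log\frac mL+D\log\log L+D(\tau-\log\tau).$$
Compare the value of (A.14) at $\tau=1$ with the lower bounds (A.12) and (A.13). This shows that $\tau_m=\gamma_m\log L$ eventually stays in a compact subset of $(0,\infty)$. There (A.14) holds with error $o(1)$. Since $\tau-\log\tau$ has its unique minimum at 1, we conclude that $\tau_m\to1$, and the stated regret follows. ∎

## References

Clarke, B. S. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *Journal of Statistical Planning and Inference*, 41.

Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.

Giuffrida, F., Garlaschelli, D., and Grünwald, P. (2025). Testing maximum entropy models with e-values. arXiv:2509.01064.

Grünwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. *Journal of the Royal Statistical Society B*, 86.

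Grünwald, P. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. *Proceedings of COLT*.

Hao, Y. and Grünwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.

Krichevsky, R. and Trofimov, V. (1981). The performance of universal encoding. *IEEE Transactions on Information Theory*, 27.

Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

Turner, R., Ly, A., and Grünwald, P. (2021). Generic E-variables for exact sequential k-sample tests that allow for optional stopping. arXiv:2106.02693.

Wang, Y., Arnold, S., Giuffrida, F., Grünwald, P., and Dickhaus, T. (2026). E-values for contingency tables revisited. arXiv:2612.04056.

Xie, Q. and Barron, A. R. (1997). Minimax redundancy for the class of memoryless sources. *IEEE Transactions on Information Theory*, 43.

Xie, Q. and Barron, A. R. (2000). Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, 46.
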